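# Asymptotically Tight Bounds for Partitioning Rectilinear Polygons as Points Arrive Online

Claude

*Autonomous unpublished manuscript*

*Abstract:* Points arrive one at a time inside a given rectangle. After each arrival the rectangle must be partitioned into rectangles with no point in their interiors, and line segments once introduced cannot be removed. The objective is to minimize the total length of the segments. We show that the best competitive ratio for $n$ points is $(1+o(1))\log_2\log_2 n$, for deterministic and randomized algorithms alike. For each fixed $\epsilon>0$ we give a deterministic polynomial time algorithm, which is not told $n$, with ratio $(1+\epsilon)\log_2\log_2 n+C_\epsilon$. The lower bound holds even for non-corectilinear points. The bound on the ratio extends to rectilinear polygons whose boundary and polygonal holes are known in advance.

*Keywords:* Online algorithms, competitive ratio, minimum edge length rectangular partitions.

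## Introduction.

Let $P$ be a set of $n$ points inside a rectangle. A *rectangular partition* is a set of horizontal and vertical segments, called *edges*, that divides the rectangle into rectangles with no point of $P$ in their interiors. Finding one of least total length is the RG-P problem. The problem is called RG-NLP when no two points share a coordinate, RP-P when the boundary is a rectilinear polygon, and RP-RPP when polygonal holes are also allowed. These problems arose in the definition of routing channels in VLSI design.

Lingas, Pinter, Rivest and Shamir [LPRS] showed that RG-P is NP-hard. Gonzalez and Zheng [GZ1] gave a divide-and-conquer algorithm, PARTITION, with approximation bound $3+\sqrt3$, and a second algorithm, TRANS, with bound 3. They later obtained the bound 1.75 [GZ2]. Mitchell's method [Mi] yields an approximation scheme (see [DKH]).

Algorithm TRANS begins by scanning the points and permanently introducing segments for each one. It completes these segments to a partition only after it has seen the last point. We ask what is lost if the completion cannot wait. In the *online* problem the boundary is given, the points arrive one at a time, and after every arrival the edges must form a rectangular partition for the points seen so far. Edges may be added anywhere, but never removed. The *competitive ratio* of an algorithm is the worst ratio of its total length to the optimal length, over sequences of at most $n$ points. For a randomized algorithm we use the expected length on a sequence fixed in advance.

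Simply cutting through each new point is a poor strategy. For the points $(\frac12+\frac{i}{6n^2},\frac12+\frac{i}{6n^2})$, $1\le i\le n$, in the unit square, each such cut has length at least $1/3$, while the optimal length is at most 3. A good algorithm must introduce edges in anticipation of later points.

Our results are displayed in the following table. All logarithms are to base 2, and $\epsilon>0$ is an arbitrary constant.

| Online problem | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| RG-P, RG-NLP | $(1-o(1))\log\log n$ | $(1+\epsilon)\log\log n+C_\epsilon$ |
| RP-P, RP-RPP (only the points are online) | $(1-o(1))\log\log n$ | $(1+\epsilon)\log\log n+C_\epsilon$ |
| RG-P in the left-to-right order of TRANS | $(\frac12-o(1))\log\log n$ | $(1+\epsilon)\log\log n+C_\epsilon$ |

We know of no earlier bounds for online rectangular partitioning. The closest online geometric problems only require the points to be connected, and their ratios are much larger. Alon and Azar [AA] proved a lower bound of $\Omega(\log n/\log\log n)$ for Steiner trees in the plane. Kantor and Kutten [KK] showed that this is the exact order for rectilinear Steiner arborescences, in a model that forbids drawing behind the scan line.

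We borrow several ideas. Summing over the non-flat squares of all scales follows Jones [J], and Eppstein [E] compared quadtree lengths with optimal triangulations. Searching recursively over the levels of a tree is due to van Emde Boas [vEB]. Our "lanes" use a rent-or-buy rule like that for parking permits [Me]. Finally, we use the rule of Even and Smorodinsky [ES] for hitting intervals, averaged over shifts in the manner of [HM].

## II. Preliminaries.

For an instance $I$, let $E_{opt}(I)$ be an optimal partition and $E_{apx}(I)$ the partition generated online. The length of the union of a set of edges $E$ is $L(E)$, and we write $OPT=L(E_{opt}(I))$. We scale the boundary to be $B=[0,W]\times[0,1]$ with $W\ge1$. Distances are measured in the maximum norm.

Fix an integer $k\ge3$, and let $q=2^k$ and $s_\ell=q^{-\ell}$. **Constants hidden by $O(\cdot)$ do not depend on $k$.** A *grid interval* of level $\ell\ge 0$ has the form $[js_\ell,(j+1)s_\ell)$ for an integer $j$. A *square* of level $\ell$ is a product of two such intervals, and its *size* is $s_\ell$. A square is *occupied* if it contains a point of $P$. For a square $Q$, let $Q^*$ be the closed concentric square with five times its side.

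The remaining definitions of this section are used only in the analysis. The *pieces* are the closed rectangles of $E_{opt}(I)$, the two half-planes above and below $B$, and the two half-strips to its left and right. They tile the plane, and none has a point of $P$ in its interior.

An occupied square $Q$ of size $s<1$ is *flat* if two pieces meet $Q^*$ in the sets
$$Q^*\cap\{y\le u\}\quad\text{and}\quad Q^*\cap\{y\ge v\},\qquad 0\le v-u\le s/q,$$
both with nonempty interior, or if the same holds with $x$ in place of $y$. The band $u\le y\le v$ is the *corridor* of $Q$, and $\gamma=v-u$ is its *gap*. All other occupied squares are *rough*. Flat squares have three simple properties.

**(F1)** *Every point of $P$ interior to $Q^*$ lies in the corridor.* In particular the corridor meets $Q$.

**(F2)** *If a point $z\in P$ is within distance $s$ of two flat squares of size $s$, then they have the same corridor.* Indeed, for either square, its two pieces are exactly those that cover more than a third of the region within distance $s$ of $z$. This also shows that the corridor of a square is unique.

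**(F3)** *Let $Q'$ be an occupied square of the next level inside a flat square $Q$, and let $s'$ be its size. If $s'\ge q\gamma$, then $Q'$ is flat with the same corridor. Otherwise $Q'$ is rough.* The first claim follows from (F1). For the second, note that $\gamma\le s'$, so each of the two pieces of $Q$ covers at least a fifth of $Q'^*$. No other pair of pieces can therefore make $Q'$ flat, and this pair is too far apart.

By (F3) the flat squares are divided into *channels*. The *top* of a channel $c$ is a flat square contained in a rough square of the previous level. The channel consists of all occupied squares of size at least $q\gamma$ contained in the top. We write $|c|$ for the size of the top. On any one level, the squares of $c$ have total size at most $2|c|$.

***Lemma 2.1:*** If $P$ is not empty, then $OPT\ge1$, the rough squares have total size $O(q)\,OPT$, and $\sum_c|c|=O(q^2)\,OPT$.

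*Proof:* Let $D\subseteq B$ be a rectangle with a point of $P$ in its interior. If both a horizontal and a vertical line crossed the interior of $D$ without meeting an optimal edge there, then $D$ would lie in one piece. This is impossible, so the optimal edges interior to $D$ are at least as long in total as its shorter side. Hence $OPT\ge1$. Taking $D=B\cap\{i-1\le x\le i+2\}$ for each occupied square $[i,i+1)\times[0,1)$ shows that at most $3\,OPT$ squares of level 0 are occupied.

Now let $Q$ be occupied and of size $s<1$. Call a piece *small* if its shorter side is at most $5s$, and *large* otherwise. We claim that $Q$ is flat unless

(a) small pieces cover an area of at least $s^2/q$ in $Q^*$, or

(b) a large piece has a corner in $Q^*$.

Suppose neither holds. A large piece that meets the interior of $Q^*$ then meets $Q^*$ as an axis-parallel half-plane would. Its interior avoids a point of $Q$, so it covers at most $3/5$ of $Q^*$. There are therefore at least two such pieces. Since their interiors are disjoint, there are exactly two, on opposite sides. The band between them has area less than $s^2/q$ in $Q^*$, and the claim follows.

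Consider a piece with sides $w\le l$ that is small for some $s<1$. Then $w<1$, so one of its long sides consists of optimal edges. The values $l$ of these pieces thus sum to at most $2\,OPT$. On each level, almost every point of the plane lies in at most 25 sets $Q^*$. The squares of type (a) therefore have total size at most
$$\sum_{\text{pieces}}\ \sum_{\ell:\ w/5\le s_\ell<1}\frac{25\,q\,wl}{s_\ell}=O(q)\sum_{\text{pieces}} l=O(q)\,OPT,$$
where the sums range over these pieces.

A piece with shorter side $w$ causes (b) for $O(1)$ squares of each size less than $w/5$, and these have total size $O(w)$. The values $w$ of the pieces that have corners sum to at most $2\,OPT+2$. This proves the bound for rough squares.

Finally, a rough square of size $s$ contains at most $q^2$ tops of the next level, each of size $s/q$. ∎

The next bound has constant 1, which is what determines the leading term of our ratio.

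***Lemma 2.2:*** Consider a family of flat squares with positive gaps. Suppose that any two with the same corridor have disjoint projections on the axis parallel to that corridor. Then their total size is at most $OPT$.

*Proof:* Take a vertical line that contains no side of a piece. Let $Z$ be the set of ordinates at which it crosses sides of pieces, so $0,1\in Z$. Each member of the family that meets the line and has a horizontal corridor gives an interval $[u,v]$ with $u<v$ in $Z$. These intervals are distinct. The two pieces extend more than $v-u$ beyond the corridor, so every element of $Z$ outside $[u,v]$ is at distance more than $v-u$ from it.

Any two of the intervals are nested or disjoint, because $u<u'\le v<v'$ would give
$$v'-v>v-u\ge u'-u>v'-u'\ge v'-v.$$
A family of pairwise nested or disjoint subsets of $Z$, each with at least two elements, has at most $|Z|-1$ members. Our family does not include $Z$ itself, so it has at most $|Z|-2$. This is the number of horizontal optimal edges crossed by the line.

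Integrating over all vertical lines bounds the total size of the squares with horizontal corridors by the length of the horizontal optimal edges. The same argument applies to vertical corridors. ∎

## III. Online Algorithm for the RG-P Problem.

Suppose we drew every occupied square. By Lemma 2.1 the rough ones would be affordable, but each channel would be paid for once per level. The algorithm skips levels by enclosing the points in a thin band. If the band is too thin, a later point falls outside it. If it is too wide, later points inside it force many more levels to be drawn. The algorithm thus searches for the level of the unknown gap among $O(\log n)$ relevant levels.

A band has two sides, so a plain binary search would cost $2\log\log n$ per unit length. We halve this by making different guesses in different parts of the band.

**The level forest.** Let $M=q^4$ and $K=q^M$. Let $F_j$ be the complete $K$-ary tree of height $j$. Number the nodes of $F_0,F_1,F_2,\dots$ consecutively in preorder, starting from 0, and identify them with the levels. Let $\pi(\ell)$ be the parent of $\ell$, and let $b(\ell)$ be the first level after the subtree of $\ell$. That subtree is the interval $[\ell,b(\ell))$.

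**Stations.** A *station* of level $\ell$ is created by a point, called its *anchor*. Its square is the square of level $\ell$ containing the anchor, and its size is $s_\ell$. Its *frame* is its square together with the surrounding ring of squares of level $\ell+1$. The frame has $q+2$ columns of width $s_{\ell+1}$, numbered from 1. A *band of radius $h$* of the station is the set of points within distance $h$ of the horizontal line, or of the vertical line, through the anchor.

**Introducing edges.** While processing a point $p$ we keep a rectangle $R$ that contains $p$ and whose boundary has already been drawn. To *shrink* to a band or rectangle containing $p$, we cut $R$ along the lines of its sides, one at a time, each time keeping the part on the inner side. Every such cut preserves a partition into rectangles. If $p$ ever lies on the boundary of $R$, we introduce no more edges for it but perform the rest of the procedure.

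The $t$-th point is processed as follows. The first applicable case is taken.

```
procedure INSERT(p, t)
 begin
  R = B;  ℓ = 0;
  while ℓ is not a root or s_ℓ > 1/t² do
   begin
    Let σ be the oldest station of level ℓ whose frame contains p;
      if there is none, create σ with anchor p;
    Shrink to the frame of σ, making first the cuts that are
      parallel to the shorter side of R;
    case
     :ℓ is not a root and p is in a band of σ of radius s_b(π(ℓ)):
        {long_exit}   shrink to that band;  ℓ = b(π(ℓ));
     :p is in a band of σ of radius s_b(ℓ):
        {short_exit}  shrink to that band;  ℓ = b(ℓ);
     :ℓ is a leaf:
        {plain_step}  shrink to the row of squares of level ℓ+1
                      that contains p;  ℓ = ℓ+1;
     :else:           ℓ = SEARCH(σ, p);
    end
   end
  Cut R through p, parallel to its shorter side;
  Update the meters and lanes as described below;
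 end
```

**The search.** Let $\sigma$ have a non-leaf level $\ell$, size $s$ and anchor $z$. Let $a_0<\dots<a_{K-1}$ be the children of $\ell$, so that $a_0=\ell+1$, and put $h_i=s_{a_i}$.

The station keeps two independent copies of a search structure. A point $p$ uses the *horizontal copy* if $|p_x-z_x|\ge|p_y-z_y|$, and the *vertical copy* otherwise. We describe the horizontal copy. The other is obtained by exchanging the axes. A copy holds the following data.

* An integer $cap$, initially $K-1$.
* A complete $q$-ary *search tree* of depth $M$, with leaves $0,\dots,K-1$ from left to right. The leftmost leaf below a node $\nu$ is $first(\nu)$. Each node has a *meter*, initially 0, and is *full* when its meter is at least $s/q$.
* A set of weighted *recorded points* and a set of rectangles called *lanes*, both initially empty.

For an interval $C\subseteq\{1,\dots,q\}$ and a positive integer $j$, let $pick(C,j)$ be the element $i\in C$ for which $i+j$ is divisible by the highest power of 2. We apply this to consecutive children of a node by numbering the children $1,\dots,q$.

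```
procedure SEARCH(σ, p)
 begin
  if p lies in a lane then follow that lane and return b(ℓ);
  cap = min{ cap, max{ i | i = 0 or |p_y - z_y| < h_i } };
  ν = root of the search tree;
  while ν is not a leaf do
   begin
    Let μ be the last child of ν with first(μ) ≤ cap;
    if μ is full then ν = μ else leave the loop;
   end                                  {the search stops at ν}
  if ν is a leaf then ξ = ν
  else
   begin
    Let C be the longest run of non-full children of ν ending at μ;
    ξ = pick(C, number of the column containing p);
   end
  i = first(ξ);
  if i = 0 then shrink as in a plain_step
  else shrink to the column of p, then to the band |y - z_y| ≤ h_i;
  return a_i;
 end
```

After $p$ has been processed, each copy in which it selected a node $\xi$ and an index $i$ is updated as follows.

1. The sizes of all stations that $p$ created on the levels $a_0,\dots,a_{K-1}$ are added to the meter of $\xi$. We say that these stations are *charged* to $\sigma$. One point adds at most $2s/q$.
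2. If $i\ge1$ and $p$ created a station on level $a_i$, then $p$ is recorded with weight $h_i$. Divide the plane into horizontal *tracks* $z_y+js_{b(\ell)}\le y<z_y+(j+1)s_{b(\ell)}$, and let $T$ be the range of ordinates of the track containing $p$. Let $J$ be the largest grid interval, of level greater than $\ell$, that contains $p_x$ and for which the recorded points in $J\times T$ have total weight at least $|J|$. It exists, since the interval of level $a_i$ qualifies. The rectangle $J\times T$ becomes a lane.

This lane lies over one column. It also lies in the band $|y-z_y|\le h_i$, because $h_i$ is a multiple of $s_{b(\ell)}$ and $|p_y-z_y|<h_i$. A later point *follows* the lane by shrinking to this column, then to this band, then to the vertical band over $J$, and finally to the track.

**Basic properties.** Whenever a point reaches level $\ell$, one side of $R$ is at most $2s_\ell$. Every move goes to a child of $\ell$, to $b(\ell)$, or to $b(\pi(\ell))$. No root is skipped, so the procedure terminates, with $p$ on an edge.

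The form of the moves also shows that a point visits all ancestors of each level it visits. The children of a level that it visits are consecutive, beginning with the one returned by SEARCH. Hence every station on a non-root level is charged to exactly one station. No two stations have the same square.

For the analysis assume $n\ge2$, and let $F_H$ be the last tree whose levels contain a station. Its root $r$ satisfies $q^{-r}>n^{-2}$, so $r\le\log n$. If $H\ge1$, then also $r\ge K^{H-1}$. Since $\log K=kM$, in all cases
$$kMH\le\log\log n+kM.\tag{1}$$

A station is *active* if some point that visits it takes neither exit. Let $S$ be the total size of all stations, and $A$ that of the active ones. For a station $\sigma$ of size $s$, let $USE(\sigma)$ be $2s/q$ times the number of distinct triples (copy, column, index $i$) selected by SEARCH at $\sigma$.

***Lemma 3.1:*** $L(E_{apx}(I))\le\sum_\sigma USE(\sigma)+O(1+S+qA)$.

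*Proof:* The final cuts have total length at most $\sum_t2/t^2$.

Consider a station of size $s$. All cuts made in shrinking to its frame lie on four fixed lines, within distance $2s$ of the frame. All cuts made in its exits lie on eight fixed lines, inside the closed frame. These contribute $O(s)$.

Cuts along rows and columns occur only at active stations, and contribute $O(qs)$. The cuts along the bands of radius $h_i$, including those made in following lanes, are covered by $USE(\sigma)$.

The cuts at the two ends of a lane lie in two segments of length $2h_i$, where $h_i$ is the weight of the point that opened the lane. Within one track of one copy, the maximal intervals $J$ are disjoint, and each is no longer than the weight recorded in it. So the remaining cuts for lanes have length at most six times the total recorded weight. That weight is at most $S$. ∎

***Lemma 3.2:*** $A\le(H+O(q))\,OPT$.

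*Proof:* Stations with rough squares contribute $O(q)\,OPT$ by Lemma 2.1. Fix a height between 0 and $H$, and consider the active stations with flat squares whose levels have this height in the level forest. It suffices to show that Lemma 2.2 applies to their squares.

At such a station, of level $\ell$, some point failed the test for a short_exit. By (F1) the gap satisfies
$$s_{b(\ell)}<\gamma\le s_\ell/q.$$
The intervals $[\ell,b(\ell))$ for levels of equal height are disjoint. Hence two of these stations with the same corridor have the same level.

Suppose the corridor is horizontal and the two squares have the same projection on the $x$-axis. The ordinates of the anchors differ by at most $s_\ell/q$. The later anchor then lies in the frame of the earlier station, so it could not have created a station. The projections are therefore disjoint. The vertical case is symmetric. ∎

A station of a non-root level $\ell$ is *regular* if its square belongs to a channel whose top has level at most $\pi(\ell)$. All other stations are *irregular*. Irregular stations can mislead a search by filling the wrong meters. Let $X$ be their total size.

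***Lemma 3.3:*** $X=O(q^2(H+K))\,OPT$.

*Proof:* By Lemma 2.1 it suffices to show that the irregular stations whose squares lie in one channel $c$ have total size $O(H+K)|c|$. Let $c$ have gap $\gamma$ and occupy the levels from $f$ to $g$, where $g$ may be infinite. Any one level contributes at most $2|c|$, so the root levels contribute at most $2(H+1)|c|$.

Any other irregular station has a level $\ell$ whose parent $\pi$ satisfies $\pi<f\le\ell<b(\pi)$. Thus $\pi$ is a proper ancestor of $f$, and there are at most $H$ choices for it.

*Case 1: $\gamma>s_{b(\pi)}$.* Then $g<b(\pi)$, so all levels of $c$ are proper descendants of $\pi$. None of them is a child of a proper ancestor of $\pi$. Hence only one $\pi$ occurs in this case, and its $K$ children contribute at most $2K|c|$.

*Case 2: $\gamma\le s_{b(\pi)}$.* We show that each such $\pi$ contributes $O(|c|)$. Let $a_0,\dots,a_{K-1}$ be its children. The first child that is at least $f$ contributes at most $2|c|$. It remains to consider stations of $c$ on levels $a_i$ with $i\ge1$ and $a_{i-1}\ge f$.

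Let $p$ be the anchor of such a station. The square of level $a_{i-1}$ containing $p$ belongs to $c$. Had $p$ visited that level, both $p$ and the anchor of its station there would lie in the corridor, by (F1). Then $p$ would have taken a long_exit and skipped $a_i$. So $p$ did not visit $a_{i-1}$. It was therefore sent to $a_i$ directly by SEARCH, and was recorded with weight $s_{a_i}\le|c|$.

At most nine frames of level $\pi$ meet the top of $c$. It thus suffices to bound the weight of these points in one copy at one station, say a horizontal copy with anchor $z$.

If the corridor is horizontal, it meets at most two tracks. Let $J$ be the projection of the top on the $x$-axis. Once the weight recorded over $J$ in one track reaches $|J|$, that part of the track is covered by a lane, and no further point in it is recorded. The points in question have weight at most $2|c|$ in each track.

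If the corridor is vertical, the anchors on level $a_i$ lie in it and within distance $s_{a_i}$ of the line $y=z_y$. They occupy at most six squares on each level, so their total weight is at most $12|c|$. ∎

***Lemma 3.4:*** Let $\sigma$ be an active station of size $s$ on a non-leaf level, and let $X_\sigma$ be the total size of the irregular stations charged to it. Then

(i) the regular stations charged to $\sigma$ have total size $O(Ms)$;

(ii) $USE(\sigma)\le(k+O(1))Ms+O(q^2)X_\sigma$.

*Proof:* The searches that stop at any one node of a search tree select at most $q$ indices, and so contribute at most $3qs$ to $USE(\sigma)$. A search stops only at the root or at a full node. A copy whose meters sum to $Y$ has at most $qY/s$ full nodes, so it contributes at most
$$3qs+3q^2Y.\tag{2}$$
If no regular station is charged to $\sigma$, the lemma follows from (2).

Otherwise let $p$ be the anchor of a regular station charged to $\sigma$, and let $Q$ be the square of size $s$ containing $p$. Then $Q$ is flat and lies in the same channel as that station's square. Also $Q$ equals or adjoins the square of $\sigma$. So the anchor $z$ of $\sigma$ is within distance $s$ of $Q$, and the frame of $\sigma$ is interior to $Q^*$.

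By (F2), all regular stations charged to $\sigma$ have the same corridor. By (F1), this corridor contains every point that visits $\sigma$. Assume it is horizontal, with gap $\gamma$. Let $i^*$ be the largest index with $h_{i^*}\ge q\gamma$. Every regular station charged to $\sigma$ has level at most $a_{i^*}$.

*The vertical copy.* A point using this copy is within distance $\gamma$ of $z$. Such points create at most four regular stations on each level $a_i$, of total size at most $8s/q$. By (2), this copy contributes $O(qs+q^2X_\sigma)$.

*The horizontal copy.* Every point has $|p_y-z_y|\le\gamma<h_{i^*}$, so $cap\ge i^*$ at all times. Call a node $\nu$ *sound* if $first(\nu)\le i^*$. Let $\Pi$ be the path from the root to the leaf $i^*$.

Every sound node reached by the loop lies on $\Pi$. Indeed, its parent is sound and lies on $\Pi$ by induction. If the last child with $first(\mu)\le cap$ is sound, then it is the last sound child, which is the child on $\Pi$.

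A point that selects an unsound node skips all the levels $a_0,\dots,a_{i^*}$. The meter of such a node therefore counts only irregular stations, and at most $qX_\sigma/s$ unsound nodes ever become full. Call these nodes and their parents *spoiled*. The searches that stop at spoiled nodes contribute at most $6q^2X_\sigma$. All other searches stop on $\Pi$. Those that stop at the leaf $i^*$ select one index and contribute at most $3s$.

Let $\nu$ be an internal node of $\Pi$ that is not spoiled. Its full children are all sound, so whenever a search stops at $\nu$ they all precede $\mu$. The run $C$ thus begins just after the last full child, or at the first child if none is full. Over time its left end can only move right. Its right end can only move left, since $cap$ never increases. The successive runs at $\nu$ are therefore nested.

By Lemma A.1 in the appendix, columns $1,\dots,q$ select on average at most $k/2+1$ distinct children of $\nu$. The other two columns select at most $k+1$ each. So $\nu$ contributes at most
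$$\frac{2s}{q}\Big(q\big(\tfrac k2+1\big)+2(k+1)\Big)\le(k+4)s.$$
The path $\Pi$ has $M$ internal nodes, and (ii) follows.

For (i), a regular station is charged through the horizontal copy only when the selected node is sound. The search has then stopped on $\Pi$. If it stopped at an internal node, it selected a non-full child. There are $qM$ children of nodes of $\Pi$, and each receives at most $3s/q$ from selections made while it is not full. These give at most $3Ms$.

If the search stopped at the leaf $i^*$, then the regular station has level $a_{i^*}$. Its anchor lies in both the corridor and the frame of $\sigma$, so such stations have total size at most $3s$. ∎

***Theorem 3.1:*** For each $k\ge3$ there is a constant $C_k$ such that, on every sequence of at most $n$ points in a rectangle, $n\ge2$, procedure INSERT generates a solution with
$$L(E_{apx}(I))\le\Big(\big(1+O(1/k)\big)\log\log n+C_k\Big)\,L(E_{opt}(I)).$$

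*Proof:* A single point is handled optimally, so assume there are at least two. We have $\sum_\sigma X_\sigma\le X$, and Lemma 3.4(i) gives $S\le X+O(M)A$. By Lemmas 3.1 and 3.4(ii),
$$L(E_{apx}(I))\le(k+O(1))MA+O(q^2)X+O(1).$$
Lemmas 3.2 and 3.3, together with $OPT\ge1$, bound the ratio by
$$(k+O(1))M(H+O(q))+O(q^4)(H+K).$$
Since $M=q^4$, this is $(k+O(1))MH$ plus a quantity depending only on $k$. Now apply (1). ∎

***Theorem 3.2:*** For fixed $k$, the algorithm runs in time polynomial in $n$, counting arithmetic operations and rounding as single steps.

*Proof:* The trees $F_0,\dots,F_H$ have $O(K^H)=O(K\log n)$ levels. On each level a point examines at most $n$ stations, at most $n$ lanes and one search tree of constant size. Opening a lane requires summing at most $n$ weights for each of $O(K\log n)$ intervals. ∎

***Theorem 3.3:*** The bound of Theorem 3.1, with $C_k+1$ in place of $C_k$, is attained by a deterministic online algorithm for RP-P and RP-RPP when the boundary and the polygonal holes are given in advance.

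*Proof:* Begin with a minimum length rectangular partition of the figure without points. Its length is at most $OPT$. Run INSERT separately in each of its rectangles, ignoring points that fall on its edges. Restricting $E_{opt}(I)$ to one of these rectangles gives a feasible solution for the points inside it. The optimal values of the subinstances therefore sum to at most $OPT$. ∎

For RP-P the initial partition can be found in polynomial time [LPRS].

## IV. Tightness of the Bound.

We now show that the leading constant 1 cannot be improved, even by a randomized algorithm that knows $n$. We give a random sequence on which every algorithm does badly on average. It applies the halving construction for hitting intervals (see [ES]) to a range of scales.

***Example 4.1:*** The boundary is the unit square. Fix an integer $r\ge2$, and let
$$N=8r^4,\qquad\rho=12r^3N,\qquad w_j=\rho^{-j}.$$
The sequence consists of $r$ *stages*, each of $r$ *rounds*. Stage $i$ has a central ordinate $y_i$, where $y_1=1/2$. It maintains a range of integers $[\alpha,\beta)$, initially of length $2^r$ with $\alpha=1+(i-1)(2^r+1)$. A round has two steps.

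1. Divide the $x$-range into $N/w_\alpha$ intervals of length $\delta=w_\alpha/N$. Over the interior of each interval present one point with ordinate in $y_i+(w_\beta,2w_\beta)$ and one with ordinate in $y_i-(w_\beta,2w_\beta)$.
2. Toss a fair coin to decide which half of the range to keep.

The exact positions depend only on earlier tosses, and are chosen so that no two points share a coordinate. At the end of the stage the range is a single integer $j_i$. Put $e_i=2w_{j_i+1}$ and $y_{i+1}=y_i+e_i$.

***Lemma 4.1:*** Every sequence in Example 4.1 has $OPT\le r+1+1/r$.

*Proof:* Draw across the square the $r$ lines $y=y_i-e_i$ and the line $y=y_{r+1}$. The points of stage $i$ have ordinates within $e_i$ of $y_i$, and $y_i+e_i\le y_{r+1}\le y_i+2e_i$. Through each of these points draw a vertical edge from $y=y_i-e_i$ to $y=y_{r+1}$. The result is a rectangular partition.

A round with range $[\alpha,\beta)$ has $2N/w_\alpha$ points, and each of their edges has length at most $3e_i\le6w_\alpha/\rho$. The $r^2$ rounds contribute at most $12r^2N/\rho=1/r$. ∎

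***Lemma 4.2:*** Every online algorithm has expected length at least $r^2-1$ on Example 4.1.

*Proof:* Let $\Lambda$ be the final length of the algorithm's partition. We may assume that its expectation is finite.

For each integer $j$ in the initial range of stage $i$, define an upper and a lower *layer*, with ordinates $y_i\pm[w_{j+1},w_j)$. These layers are *discarded* when $j$ leaves the range. All layers of stage $i+1$ lie within distance less than $w_{j_i+1}$ of the line $y=y_{i+1}$. They are thus inside the upper layer $j_i$ of stage $i$, which is never discarded. It follows that all discarded layers are pairwise disjoint.

Consider the partition just before a coin toss. Ignore the finitely many abscissas of vertical edges. Call $x\in(0,1)$ *exposed* if no horizontal edge meets the segment $\{x\}\times(y_i+(w_\beta,w_\alpha))$. Let $m$ be the measure of the exposed abscissas.

The segment of an exposed abscissa lies inside one rectangle, of height at least $w_\alpha/2$. Its width is less than $2\delta$, since otherwise it would contain one of the points just presented in its interior. There are thus at least $m/(2\delta)$ such rectangles. Each has a vertical side that is not on the boundary of the square, and these sides cover almost every point of an edge at most twice. Hence
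$$\Lambda\ge\frac12\cdot\frac m{2\delta}\cdot\frac{w_\alpha}2=\frac{mN}8,\qquad\text{that is,}\qquad m\le\Lambda/r^4.$$

For an abscissa that is not exposed, take the lowest horizontal edge crossing its segment. This edge lies in an upper layer of the current range, and the toss discards that layer with probability $1/2$. So the expected length of the horizontal edges in the upper layers discarded by this toss is at least $\frac12(1-\mathbb E\Lambda/r^4)$. The same holds for the lower layers.

Summing over the $r^2$ rounds gives $\mathbb E\Lambda\ge r^2(1-\mathbb E\Lambda/r^4)$, and therefore $\mathbb E\Lambda\ge r^2-1$. ∎

***Theorem 4.1:*** Every deterministic or randomized online algorithm has competitive ratio at least
$$\log\log n-O(\log\log\log n),$$
even for non-corectilinear points in a square. Consequently the best deterministic ratio and the best randomized ratio for online RG-P are both $(1+o(1))\log\log n$.

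*Proof:* By Lemmas 4.1 and 4.2, some sequence of Example 4.1 gives ratio at least $(r^2-1)/(r+2)\ge r-2$. It has at most $n_r=2r^2N\rho^{r(2^r+1)}$ points, and $\log\log n_r=r+O(\log r)$. Take the largest $r$ with $n_r\le n$. The last statement follows from Theorem 3.1, since $k$ is arbitrary. ∎

***Theorem 4.2:*** If the points arrive in order of increasing abscissa, every deterministic or randomized online algorithm has competitive ratio at least $\frac12\log\log n-O(\log\log\log n)$.

*Proof:* Use only the first stage of Example 4.1, with $y_1=0$ and only the upper points. Since $\beta$ never increases, the points can be presented with increasing ordinates.

The line $y=e_1$, together with vertical edges below it, gives $OPT\le1+1/r$ as in Lemma 4.1. The proof of Lemma 4.2 gives $\mathbb E\Lambda\ge\frac r2(1-\mathbb E\Lambda/r^4)$, so $\mathbb E\Lambda\ge r/2-1$. Some sequence therefore gives ratio at least $r/2-2$. Exchange the axes and choose $r$ as before. ∎

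## V. Discussion.

Keeping a valid partition at all times costs a factor of $(1+o(1))\log\log n$. Randomization does not improve the leading term, because a deterministic algorithm can spread its guesses along a band. Our constants $C_k$ are very large, so the algorithm settles the asymptotic question but is not proposed for practical use.

For the scanning order of TRANS we have shown that the ratio is $\Theta(\log\log n)$, but our two bounds differ by a factor of two. We also leave open the lower order terms for arbitrary orders, polygonal holes that arrive online, and the corresponding problem for boxes in higher dimensions.

## VI. References.

[AA] Alon, N. and Y. Azar, On-line Steiner Trees in the Euclidean Plane, *Discrete & Computational Geometry*, Vol. 10, 1993.

[DKH] Du, D.-Z., K.-I. Ko and X. Hu, *Design and Analysis of Approximation Algorithms*, Springer, 2012.

[E] Eppstein, D., Approximating the Minimum Weight Steiner Triangulation, *Discrete & Computational Geometry*, Vol. 11, 1994.

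[ES] Even, G. and S. Smorodinsky, Hitting Sets Online and Unique-Max Coloring, *Discrete Applied Mathematics*, Vol. 178, 2014; arXiv:1207.2598.

[GZ1] Gonzalez, T. and S.-Q. Zheng, Bounds for Partitioning Rectilinear Polygons, Proc. 1st ACM Symp. on Computational Geometry, 1985.

[GZ2] Gonzalez, T. and S.-Q. Zheng, Improved Bounds for Rectangular and Guillotine Partitions, *Journal of Symbolic Computation*, Vol. 7, 1989.

[HM] Hochbaum, D. S. and W. Maass, Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI, *Journal of the ACM*, Vol. 32, 1985.

[J] Jones, P. W., Rectifiable Sets and the Traveling Salesman Problem, *Inventiones Mathematicae*, Vol. 102, 1990.

[KK] Kantor, E. and S. Kutten, Optimal Competitiveness for the Rectilinear Steiner Arborescence Problem, arXiv:1504.08265, 2015.

[LPRS] Lingas, A., R. Y. Pinter, R. L. Rivest and A. Shamir, Minimum Edge Length Partitioning of Rectilinear Polygons, Proc. 20th Allerton Conference on Communication, Control, and Computing, 1982.

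[Me] Meyerson, A., The Parking Permit Problem, Proc. 46th IEEE Symp. on Foundations of Computer Science, 2005.

[Mi] Mitchell, J. S. B., Guillotine Subdivisions Approximate Polygonal Subdivisions: A Simple Polynomial-Time Approximation Scheme for Geometric TSP, k-MST, and Related Problems, *SIAM Journal on Computing*, Vol. 28, 1999.

[vEB] van Emde Boas, P., Preserving Order in a Forest in Less than Logarithmic Time, Proc. 16th IEEE Symp. on Foundations of Computer Science, 1975.

## Appendix: Hitting Nested Intervals.

The *rank* of a positive integer is the exponent of the highest power of 2 that divides it. Between two integers of equal rank lies one of higher rank, so $pick(C,j)$ is well defined. For a fixed $j$ this is the rule of [ES], and the first bound below is theirs. We also need its average over shifts.

***Lemma A.1:*** Let $C_1\supseteq C_2\supseteq\cdots$ be nonempty intervals in $\{1,\dots,q\}$, where $q=2^k$. Let $d_j$ be the number of distinct elements among $pick(C_1,j),pick(C_2,j),\dots$. Then $d_j\le k+1$ for every positive integer $j$, and
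$$\frac1q\sum_{j=1}^q d_j\le\frac k2+1.$$

*Proof:* For each $j$, exactly one $i\in\{1,\dots,q\}$ has $i+j$ of rank at least $k$.

Now fix $e<k$. If $i=pick(C_t,j)$ and $i+j$ has rank $e$, then $i$ is the only element of $C_t$ congruent to $-j$ modulo $2^e$. Since the intervals are nested, at most one element $i$ is ever the sole survivor of this residue class. Thus each rank $e<k$ accounts for at most one picked element, and $d_j\le k+1$.

The survivor depends only on $j$ modulo $2^e$. Among the values $j\in\{1,\dots,q\}$ in one residue class modulo $2^e$, exactly half give $i+j$ rank $e$. So rank $e$ contributes at most $q/2$ to $\sum_jd_j$. Summing over $e<k$, and adding $q$ for the higher ranks, proves the lemma. ∎
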